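# UNAVOIDABLE PRICE WARS IN THE GENERIC AUCTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generic auction algorithm of Bertsekas and Castañon for minimum cost flow may raise the prices of several nodes at once. We ask which price wars can be avoided when these node sets must come from a given family, closed under taking subsets, and all other choices are made as well as possible. For integer problems in which no cut is forced to be saturated, we show that the least number of price changes either stays bounded or has exact order $1/\epsilon$ as $\epsilon=1/n$ tends to zero. An integer $W$, the *height* of the war, determines which case occurs and gives the coefficient of $1/\epsilon$ to within a factor of the number of nodes. A cyclic method without lookahead avoids every avoidable war. Avoidability is decidable in polynomial time when the maximal sets of the family are listed. For the family of sets of at most $r$ nodes, it is NP-complete when $r$ is part of the input, while for each fixed $r$, computing $W$ is polynomially equivalent to solving mean payoff games.

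## 1. INTRODUCTION

In this paper we study price wars in auction algorithms for the minimum cost flow problem

$$\text{minimize}\quad \sum_{e\in\mathcal A}a_ex_e \tag{LNF}$$

subject to

$$\sum_{e\text{ out of }i}x_e-\sum_{e\text{ into }i}x_e=s_i,\quad\forall\,i\in\mathcal N,\qquad\qquad b_e\le x_e\le c_e,\quad\forall\,e\in\mathcal A.$$

The graph has $N\ge2$ nodes and $A$ arcs. Parallel arcs are allowed, loops are not, and $e=(i,j)$ means that $e$ goes from $i$ to $j$. All data are integer, and $C=\max_e|a_e|$.

It is convenient to give each arc $e=(i,j)$ a *reverse* $\bar e=(j,i)$, with $a_{\bar e}=-a_e$, $x_{\bar e}=-x_e$, $b_{\bar e}=-c_e$, and $c_{\bar e}=-b_e$. For a node set $I$, let $\mathrm{out}(I)$ be the set of original and reverse arcs that leave $I$, let $1_I$ be its indicator vector, and let $s(I)=\sum_{i\in I}s_i$. The *surplus* of $I$ is

$$g(I)=s(I)-\sum_{e\in \mathrm{out}(I)}x_e,$$

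which is the sum of the surpluses $g_i$ of its nodes. An arc, original or reverse, is *residual* if $x_e<c_e$ and *saturated* otherwise. A flow $x$ within the bounds and a price vector $p$ satisfy *$\epsilon$-complementary slackness* ($\epsilon$-CS, or CS when $\epsilon=0$) if

$$p_i-p_j\le a_e+\epsilon\qquad\text{for every residual arc }e=(i,j). \tag{1}$$

A price vector is *optimal* if it maximizes the dual function

$$q(p)=\sum_i s_ip_i+\sum_{e=(i,j)\in\mathcal A}\ \min_{b_e\le\xi\le c_e}(a_e+p_j-p_i)\xi .$$

Given any optimal flow, the optimal price vectors are exactly those that satisfy CS with it.

The auction algorithm [Ber79] and the $\epsilon$-relaxation method [Ber86] push flow and raise prices while maintaining $\epsilon$-CS. Their weakness is the *price war*, in which prices climb a long way in steps of order $\epsilon$. The standard remedy is scaling [BeE88], [GoT90]. Another is to raise several prices together. The generic algorithm of Bertsekas and Castañon [BeC91] permits a price rise of any set of nodes with nonnegative surpluses, and their network auction algorithm uses sets made of a node and some of its neighbors. The cooperative auctions of [Ber23] use larger sets for the express purpose of preventing price wars.

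The familiar examples of price wars show that a particular method is slow on a particular problem. We ask instead when the war is forced by the sets that may be raised. Fix the problem, the starting point, and a family $\mathcal F$ of permitted sets, and let $T(\epsilon)$ be the least number of node price changes over *all* executions of the generic algorithm. Under Assumptions 1-3 of the next section (no forced cut, an integer start, $1/\epsilon$ integer, and $\mathcal F$ closed under subsets), we prove the following.

(a) There is an integer $W\ge0$, defined from the dual function and the starting prices, such that
$$W/\epsilon-(N-1)\le T(\epsilon)\le (N-1)W/\epsilon+O(1).$$
If $W=0$, a method that simply cycles through $\mathcal F$ terminates in a number of operations that is bounded independently of $\epsilon$.

(b) If the maximal members of $\mathcal F$ are listed, whether $W=0$ can be decided in polynomial time. Finding the smallest set size that gives $W=0$ is NP-hard.

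(c) With unit capacities and a unique optimal flow, single nodes suffice for $W=0$. In general, sets of $N-1$ nodes can be necessary. With unrestricted sets, some execution pushes each arc at most once.

(d) For sets of at most $r$ nodes, with $r$ fixed, computing $W$ is polynomially equivalent to solving mean payoff games.

The constants in (a) depend on the problem, and we do not claim that they are polynomial. The upper bounds use price rises at nodes with zero surplus, which the generic algorithm allows at any time. For its more restrictive special cases, such as $\epsilon$-relaxation and network auction, we assert only the lower bound.

The closest earlier work concerns the points at which exact coordinate ascent stops. Such "competitive impasses" are described informally in [Ber23]. Werner and Průša [WeP19] classify the stopping points of block coordinate methods for general convex problems and show the value of steps that leave the cost unchanged. For the assignment problem with single-node rises, our stopping points turn out to be solutions of a tropical linear system. In that case our existence criterion reduces to a known description of tropically singular matrices [RST05], and (d) is related to the equivalence of tropical linear systems and mean payoff games proved by Grigoriev and Podolskii [GrP12]. Uniqueness of the optimum plays a role similar to that in (c) in the analysis of the max-product algorithm [BSS08]. Our comparison arguments are of the kind used for ascending auctions in discrete convex analysis [MSY16]. We know of no earlier characterization of the problems on which a price war is unavoidable.

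Section 2 defines the height $W$ and proves (a). Section 3 proves (b), Section 4 treats the special cases in (c), and Section 5 proves (d).

## 2. BASIC OPERATIONS AND THE HEIGHT OF A PRICE WAR

The following assumptions are in force throughout.

**Assumption 1:** Problem (LNF) is feasible, and $s(I)<\sum_{e\in\mathrm{out}(I)}c_e$ for every nonempty proper subset $I$ of $\mathcal N$.

**Assumption 2:** The starting pair $(x^0,p^0)$ is integer, satisfies CS, and does not depend on $\epsilon$. The parameter $\epsilon$ ranges over $1,\frac12,\frac13,\ldots$

**Assumption 3:** The family $\mathcal F$ consists of nonempty proper subsets of $\mathcal N$. It contains all singletons and all nonempty subsets of its members.

Assumption 1 says that feasible flows saturate no cut. It can be enforced by adding a cycle of expensive unit capacity arcs through all nodes. We write $\mathcal F_r$ for the family of nonempty proper subsets with at most $r$ nodes.

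The two operations in the next definition are those of [BeC91].

**Definition 1:** The *push list* of node $i$ consists of the residual arcs $e=(i,j)$ with $p_i-p_j=a_e+\epsilon$. A *push* on such an arc increases $x_e$ by a positive integer not exceeding $\min\{g_i,c_e-x_e\}$. A *price rise* of a proper subset $I$ is allowed when $g_i\ge0$ for all $i\in I$, and adds to the prices of $I$ the amount

$$\min\{a_e+\epsilon-p_i+p_j\mid e=(i,j)\in\mathrm{out}(I)\text{ residual}\}.$$

The rise is *substantive* if this amount is positive. (By Assumption 1, the minimum is over a nonempty set.)

**Definition 2:** A *run* is a sequence of pushes and of price rises of members of $\mathcal F$ that starts at $(x^0,p^0)$ and stops as soon as the flow is feasible. A substantive rise of $I$ counts as $|I|$ *price changes*. We let $T(\epsilon)$ be the least number of price changes in a run that terminates.

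Both operations preserve $\epsilon$-CS and keep all prices multiples of $\epsilon$. An arc and its reverse are never in push lists at the same time, so only finitely many pushes can occur while the prices stay fixed. The $\epsilon$-relaxation method produces runs for $\mathcal F_1$. The network auction algorithm produces runs for the *neighborhood family*, whose members are the nonempty proper subsets contained in the union of a node and its neighbors.

For an integer vector $z$, let $D_I(z)=q(z+1_I)-q(z)$. Since the costs are integer,

$$D_I(z)=s(I)-\sum_{e\in\mathrm{out}(I)}\phi_e(z),\qquad 
\phi_e(z)=\begin{cases}c_e&\text{if }z_i-z_j\ge a_e,\\ b_e&\text{otherwise,}\end{cases} \tag{2}$$

where $e=(i,j)$. Call $e$ *balanced* at $z$ if $z_i-z_j=a_e$. We record three consequences of Eq. (2). First, if $(x,z)$ satisfies CS, then

$$D_I(z)=g(I)-\sum_{e\in\mathrm{out}(I)\text{ balanced}}(c_e-x_e). \tag{3}$$

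Second, $\phi_e+\phi_{\bar e}$ equals $c_e-b_e$ on balanced arcs and $0$ on the others, so

$$D_I(z)=\sum_{i\in I}D_{\{i\}}(z)+\sum_{e\in\mathcal A\text{ balanced, both ends in }I}(c_e-b_e). \tag{4}$$

Third,

$$y\le z\ \text{ and }\ y=z\text{ on }J\quad\Longrightarrow\quad D_J(y)\le D_J(z). \tag{5}$$

The optimal price vectors are the solutions of a system of difference constraints with integer data. Hence there is a least optimal vector $\pi\ge p^0$. It is integer, it agrees with $p^0$ in some coordinate, and it is found from an optimal flow by a shortest path computation.

**Definition 3:** A *corner* is an integer vector $z$ with $D_I(z)<0$ for all $I\in\mathcal F$. The *height* $W$ is the least nonnegative integer such that

$$\pi_i\le z_i+W\qquad\text{for all nodes }i\text{ and all corners }z\ge p^0 .$$

In particular, $W=0$ if there is no corner. Adding the same integer to all coordinates of a corner gives another corner.

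**Lemma 1:**

(a) Let $u$ be a vector, $\alpha$ a scalar, and $\eta>0$. Suppose that at most $n$ coordinates of $u$ exceed $\alpha$ and that $u_i>\alpha+n\eta$. Then there is a set $J\ni i$ on which $u>\alpha$, such that $u_h>u_j+\eta$ for all $h\in J$, $j\notin J$.

(b) Let $(x,p)$ satisfy $\epsilon$-CS and let $z$ be integer. If $p_h-z_h>p_j-z_j+\epsilon$ for all $h\in J$, $j\notin J$, then $g(J)\le D_J(z)$.

**Proof:** (a) The coordinates of $u$ divide $[\alpha,u_i]$ into at most $n$ intervals, and one of them is longer than $\eta$. Let $J$ consist of the coordinates at or above its upper end.

(b) If $e=(h,j)$ leaves $J$ and $z_h-z_j\ge a_e$, then $p_h-p_j>a_e+\epsilon$, so $x_e=c_e$. Thus $x_e\ge\phi_e(z)$ on all of $\mathrm{out}(J)$. **Q.E.D.**

**Lemma 2:** In every run:

(a) Prices never exceed $\max_jp_j^0+(N-1)(C+1)$.

(b) If $g_i>0$, then $p_i\le\pi_i+(N-1)\epsilon$.

(c) At termination, $p_i\ge\pi_i-(N-1)\epsilon$ for all $i$.

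**Proof:** A nonnegative surplus stays nonnegative, so every node whose price has changed has nonnegative surplus. Before termination some node has negative surplus, and therefore still has its starting price. In each part we assume that the assertion fails and apply Lemma 1(a) with $n=N-1$.

(a) Take $u=p$, $\alpha=\max_jp^0_j$, and $\eta=C+1$. The resulting set $J$ is proper, $g(J)\ge0$, and by (1) all arcs leaving $J$ are saturated. This contradicts Assumption 1.

(b) Take $u=p-\pi$, $\alpha=0$, and $\eta=\epsilon$. All prices in $J$ have changed and $i\in J$, so $g(J)>0$. By Lemma 1(b), $D_J(\pi)>0$, which contradicts the optimality of $\pi$.

(c) Take $u=\pi-p$, $\alpha=0$, and $\eta=\epsilon$; here $u_j\le0$ at a node with $\pi_j=p_j^0$. Lemma 1(b), applied to the complement of $J$, gives

$$0=g(\mathcal N\setminus J)\le D_{\mathcal N\setminus J}(\pi)=q(\pi-1_J)-q(\pi).$$

Since $\pi>p^0$ on $J$, the vector $\pi-1_J$ is optimal and at least $p^0$. This contradicts the choice of $\pi$. **Q.E.D.**

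### The Cyclic Method

To *discharge* node $i$ is to repeat the following while $g_i>0$: if the push list of $i$ is empty, perform a price rise of $\{i\}$; then push as much as possible on the first arc of the list. A discharge pushes each arc at most once. The next method visits the members of $\mathcal F$ in a fixed cyclic order, with all other orders also fixed, and stops when the flow becomes feasible.

**Typical Iteration of the Cyclic Method**

**Step 0:** Let $I$ be the next member of $\mathcal F$.

**Step 1:** Discharge each node of $I$ in turn.

**Step 2:** For each nonempty $J\subseteq I$ in turn, perform a price rise of $J$ if all its nodes have nonnegative surplus.

**Step 3:** If some node of $I$ has positive surplus, go to Step 1. Otherwise the iteration ends.

For $\mathcal F_1$ this is cyclic $\epsilon$-relaxation in which nodes with zero surplus are also visited.

We analyze the method through its *formal execution*. There $\epsilon$ is a symbol, each price is an expression $y_i+m_i\epsilon$ with $y_i,m_i$ integer, and expressions are compared lexicographically. A finite initial segment of the formal execution involves finitely many comparisons. It therefore coincides with the actual execution for all sufficiently small $\epsilon$. In particular, Lemma 2 applies to the formal execution, and letting $\epsilon\to0$ in (1) shows that $(x,y)$ always satisfies CS.

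**Lemma 3:** If the formal execution is infinite, then $y$ is eventually constant, and its final value is a corner with $y\ge p^0$.

**Proof:** The integer vector $y$ starts at $p^0$, is nondecreasing, and is bounded by Lemma 2(a). Consider the execution after its last change. From then on $m$ is nondecreasing, and

$$\text{every set that undergoes a price rise is left by a residual arc balanced at }y, \tag{6}$$

since otherwise the rise would change $y$.

We first show that every iteration ends. Suppose that the iteration for $I$ does not. It contains infinitely many pushes, and hence infinitely many substantive rises. So the set $J\subseteq I$ of nodes with $m_i\to\infty$ is nonempty, and its nodes eventually have nonnegative surplus. Eventually $m_i-m_j>1$ for all $i\in J$ and $j\notin J$, so by (1) all balanced arcs leaving $J$ are saturated. The next rise of $J$ in Step 2 contradicts (6).

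Now let $I\in\mathcal F$, and consider the last pass through Step 2 of a later iteration for $I$. At that time $g_i\le0$ on $I$. If $D_I(y)\ge0$, Eq. (3) shows that $g_i=0$ on $I$ and that no balanced residual arc leaves $I$. The rise of $I$ in Step 2 then contradicts (6). Hence $D_I(y)<0$. **Q.E.D.**

### Main Result

**Proposition 1:** There is a constant $K$, independent of $\epsilon$, such that

$$\frac W\epsilon-(N-1)\ \le\ T(\epsilon)\ \le\ (N-1)\frac W\epsilon+K .$$

**Proof:** Let $z\ge p^0$ be a corner. We claim that after $t$ price changes of any run, $p_i\le z_i+t\epsilon$ for all $i$. This is true initially. Suppose that it holds before a substantive rise of $I$, but that afterwards $p_i>z_i+(t+|I|)\epsilon$ for some $i$. Apply Lemma 1(a) to $u=p-z$ with $\alpha=t\epsilon$, $n=|I|$, and $\eta=\epsilon$. We obtain a nonempty $J\subseteq I$, so $J\in\mathcal F$. Lemma 1(b) gives $0\le g(J)\le D_J(z)$, which is impossible at a corner. This proves the claim. Together with Lemma 2(c), it shows that a terminating run with $t$ price changes has $\pi_i-z_i\le(t+N-1)\epsilon$ for all $i$. The lower bound follows.

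For the upper bound, note first that any partial run with prices $p$ can be completed by discharging nodes until the flow is feasible. Each rise is by at least $\epsilon$. By Lemma 2(b), node $i$ therefore rises at most

$$\max\{0,\pi_i-p_i\}/\epsilon+N-1 \tag{7}$$

times, so the process terminates. A node whose surplus is negative until the last push does not rise at all. In particular $T(\epsilon)$ is finite, and it suffices to consider small $\epsilon$.

If the formal execution of the cyclic method is finite, then $T(\epsilon)$ is bounded. Otherwise, by Lemma 3, a finite initial segment reaches prices $y+m\epsilon$ with $y\ge p^0$ a corner. For small $\epsilon$, follow this segment and then complete the run by discharges. Since $\pi_i-y_i\le W$, the quantity (7) is at most $W/\epsilon+|m_i|+N-1$, and at most $N-1$ nodes rise. **Q.E.D.**

We accordingly say that a price war is *avoidable* if $W=0$. No foresight is needed to avoid it.

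**Proposition 2:** If $W=0$, the cyclic method terminates after a number of operations that is bounded independently of $\epsilon$.

**Proof:** Every return to Step 1 and every full cycle through $\mathcal F$ produces a push. For fixed $\epsilon$, Lemma 2(a) allows only finitely many substantive rises, and hence finitely many pushes, so the method terminates. It remains to show that the formal execution is finite.

Suppose that it is not. By Lemma 3 and $W=0$, eventually $y$ is constant and $y\ge\pi$. Some arc $e=(i,j)$ is pushed infinitely often, and so is its reverse, because $x_e$ is bounded. Thus $m_i-m_j$ takes each of the values $1$ and $-1$ infinitely often, and $m_i\to\infty$. But just before each push on $e$ we have $g_i>0$, so Lemma 2(b) and $y_i\ge\pi_i$ give $m_i\le N-1$. This is a contradiction. **Q.E.D.**

## 3. DECIDING WHETHER A PRICE WAR CAN BE AVOIDED

Starting from an integer vector $y$, repeatedly choose an inclusion-minimal $I\in\mathcal F$ with $D_I(y)\ge0$ and replace $y$ by $y+1_I$. We call this *unit ascent*. It stops only at a corner.

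**Lemma 4:** If some corner is at least $y$, then there is a least such corner, and unit ascent from $y$ stops at it. The coordinatewise minimum of two corners is a corner.

**Proof:** Let $z\ge y$ be a corner and let $I$ be the chosen set. Suppose that $J=\{i\in I\mid y_i=z_i\}$ is nonempty. Then $D_{I\setminus J}(y)\le0$ by minimality, and (5) gives

$$D_I(y)=D_{I\setminus J}(y)+D_J(y+1_{I\setminus J})\le D_J(z)<0,$$

a contradiction. Thus $y+1_I\le z$, which proves the first assertion. From the minimum of two corners, no step can stay below both, so this minimum is itself a corner. **Q.E.D.**

Unit ascent from $p^0$ may take exponentially many steps. We avoid this by computing the least *optimal* corner directly and then looking just below it.

Fix an optimal flow $x^*$. Its residual arcs, with lengths $a_e$, form a graph without negative cycles, which is strongly connected by Assumption 1. Let $d(i,j)$ be the shortest distance from $i$ to $j$ in this graph. For each $j$, the vector $d(\cdot,j)$ is an optimal price vector.

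**Definition 4:** The *blocks* are the classes of the equivalence relation $d(i,j)+d(j,i)=0$. We let $R$ be the union of the blocks that do not belong to $\mathcal F$.

Two nodes lie in the same block exactly when their price difference is the same for all optimal price vectors. Hence the blocks do not depend on $x^*$.

**Proposition 3:** A corner exists if and only if $R\ne\emptyset$. In that case the least corner that is at least $\pi$ is given by

$$z_i^+=\min_{j\in R}\{\pi_j+d(i,j)\}. \tag{8}$$

**Proof:** In this proof, "residual" refers to $x^*$. Suppose that $R=\emptyset$, and let $p^*$ be the average of the $N$ vectors $d(\cdot,k)$. If a residual arc $e=(i,j)$ has $p^*_i-p^*_j=a_e$, then $d(i,k)=a_e+d(j,k)$ for every $k$. Taking $k=i$ shows that $i$ and $j$ are in the same block.

Let $z$ be any integer vector. Choose a block containing a maximizer of $p^*-z$, and let $J$ be the set of maximizers in this block, so that $J\in\mathcal F$. If $e=(i,j)$ leaves $J$ and $z_i-z_j\ge a_e$, then

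$$p_i^*-p_j^*\ge z_i-z_j\ge a_e .$$

Were $e$ residual, equality would hold throughout, and $j$ would belong to $J$. Hence $\phi_e(z)\le x_e^*$ on $\mathrm{out}(J)$, and $D_J(z)\ge0$. So $z$ is not a corner.

Suppose now that $R\neq\emptyset$. For an optimal integer vector $z$, call an arc *tight* if it is residual and balanced. By Eq. (3), $D_I(z)<0$ exactly when a tight arc leaves $I$. A residual closed walk is tight exactly when its length is zero.

The vector $z^+$ is a minimum of optimal vectors, so it is optimal. Since $\pi_i-\pi_j\le d(i,j)$, we have $z^+\ge\pi$, with equality on $R$. If $j$ attains the minimum in (8), a shortest path from $i$ to $j$ is tight at $z^+$. Thus from every node, a whole block outside $\mathcal F$ can be reached along tight arcs. No member of $\mathcal F$ contains such a block, so every member is left by a tight arc. Therefore $z^+$ is a corner.

Let $z\le z^+$ be the least corner that is at least $\pi$. It is reached from $\pi$ by unit ascent, so it is optimal. From any node $i$, the arcs tight at $z$ lead to a strongly connected set that no tight arc leaves. This set is not in $\mathcal F$ and lies within a block, so it lies in $R$. For a node $j$ in it, $z_i\ge z_j+d(i,j)\ge z_i^+$. Hence $z=z^+$. **Q.E.D.**

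**Proposition 4:** We have $W=0$ if and only if either $R=\emptyset$, or unit ascent from

$$y=\max\{p^0,\ z^+-1_{\mathcal N}\}$$

stops at $z^+$. This ascent has at most $N$ steps. If $\mathcal F$ is given by the list of its maximal members, the test takes polynomial time.

**Proof:** If $R=\emptyset$, there is no corner and $W=0$. Otherwise let $z^-\le z^+$ be the least corner that is at least $p^0$. Then $W=0$ if and only if $z^-\ge\pi$, that is, if and only if $z^-=z^+$.

If $z^-=z^+$, then $z^+$ is also the least corner that is at least $y$, because $p^0\le y\le z^+$. If $z^-\neq z^+$, let $\mu=\max_i(z_i^+-z_i^-)\ge1$. By Lemma 4,

$$\min\{z^+,\ z^-+(\mu-1)1_{\mathcal N}\}$$

is a corner. It lies between $y$ and $z^+$ and differs from $z^+$, so the ascent does not reach $z^+$. In both cases each coordinate increases at most once.

An optimal flow, and then $\pi$, $R$, and $z^+$, can be computed in polynomial time. By Eq. (3), applied with any flow satisfying CS, $-D_I$ is a cut capacity plus an additive function of $I$. Thus $|S|$ minimum cut computations decide whether a given set $S$ contains a nonempty $I$ with $D_I\ge0$, and find one if it exists. Apply this to the maximal members of $\mathcal F$. Then apply it repeatedly to the sets $I\setminus\{j\}$, until $I$ is minimal. **Q.E.D.**

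Proposition 4 covers the neighborhood family, and $\mathcal F_r$ for each fixed $r$. The restriction to fixed $r$ cannot be removed unless P = NP.

**Proposition 5:** Given a problem, a starting pair, and $r$, it is NP-complete to decide whether $W=0$ for $\mathcal F_r$.

**Proof:** The sets used by the ascent in Prop. 4 form a certificate, and their minimality is checked by minimum cuts. So the problem is in NP.

For hardness, consider whether a graph with vertex set $V$, $\nu$ edges, and no isolated vertex has a clique of size $k\ge2$. We may assume that $\nu>\binom k2$. The network has nodes $V\cup\{o,t\}$ and the following arcs:

- each edge, oriented arbitrarily, with cost $0$ and flow range $[0,1]$;
- an arc $(v,o)$ for each $v\in V$, with cost $0$ and flow range $[0,\nu+1]$;
- an arc $(o,t)$ with cost $1$ and flow range $[0,\nu+1]$.

The supply of $v\in V$ is the number of edges oriented out of $v$, while $s_o=-\binom k2$ and $s_t=\binom k2-\nu$. Let $x^0=0$, $p^0=0$, and $r=k+1$.

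Flow $\frac12$ on every edge extends to a feasible flow strictly within all bounds, and all feasible flows have the same cost. Hence Assumption 1 holds, and $\pi=1_{V\cup\{o\}}$. If $U\subseteq V$ spans $\nu(U)$ edges, then

$$D_U(0)=\nu(U)-(\nu+1)|U|,\qquad D_{U\cup\{o\}}(0)=\nu(U)-\tbinom k2,$$

and adding $t$ to either set adds $s_t<0$. So the only members $I$ of $\mathcal F_r$ with $D_I(0)\ge0$ are the sets $U\cup\{o\}$ with $U$ a $k$-clique.

If there is no $k$-clique, then $0$ is a corner and $W=1$. If there is one, Lemma 4 shows that every corner $z\ge0$ has $z_o\ge1$. If also $z_v=0$ for some $v\in V$, then (5) gives $D_{\{v\}}(z)\ge D_{\{v\}}(1_{\{o\}})=0$, which is impossible. Thus $z\ge\pi$ and $W=0$. **Q.E.D.**

## 4. SPECIAL CASES

Suppose that the optimal flow is unique. Then the only simple residual cycles of length zero consist of an arc and its reverse, since any other would give a second optimal flow. So the blocks are the connected components formed by the arcs whose optimal flow is strictly within its bounds. By Prop. 3, if $\mathcal F$ contains these components, a price war is avoidable from every starting pair.

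### Problems with Unit Arc Capacities

**Proposition 6:** Let all flow ranges be $[0,1]$.

(a) If the optimal flow is unique, then $W=0$ for $\mathcal F_1$ and every starting pair.

(b) If every member of $\mathcal F$ induces a forest in the underlying undirected multigraph, then $\mathcal F$ and $\mathcal F_1$ have the same corners and the same height.

**Proof:** (a) The unique optimal flow is integer, so all blocks are singletons.

(b) If $z$ is a corner for $\mathcal F_1$ and $I$ induces a forest, Eq. (4) gives $D_I(z)\le-|I|+(|I|-1)<0$. The converse follows from $\mathcal F_1\subseteq\mathcal F$. **Q.E.D.**

Part (b) applies to the neighborhood family of a simple bipartite graph. This includes assignment problems and the node-split networks used in [BeC91] for $k$ node-disjoint shortest paths, whenever they satisfy Assumption 1. On these problems, any war that the sets of the network auction algorithm can avoid is also avoided by the cyclic method with single nodes.

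For an assignment problem, Eq. (2) shows that $z$ is a corner for $\mathcal F_1$ exactly when, for every person $i$,

$$z_i=\min_j\{a_{ij}+z_j\}\quad\text{and the minimum is attained at least twice.}$$

This is a tropical linear system. By [RST05], such a square system is solvable exactly when the optimal assignment is not unique. Proposition 3 extends that criterion to general networks and families.

### Unrestricted Price Rises

When all sets are permitted, the length of the best run can be bounded in terms of the graph alone. This contrasts with the exponentially many augmentations that the primal-dual method can require [Zad73]. The construction uses the solution of an auxiliary flow problem, so it is an existence result and not a faster algorithm.

**Proposition 7:** For $\mathcal F_{N-1}$ and every $\epsilon$, there is a terminating run that changes the flow of each arc at most once and has at most $(N-1)A$ price rises.

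**Proof:** For every original or reverse arc $e=(i,j)$, let

$$\rho_e=c_e-x^0_e,\qquad \ell_e=a_e+\epsilon-p_i^0+p_j^0 .$$

Then $\ell_e+\ell_{\bar e}=2\epsilon$, and $\ell_e>0$ whenever $\rho_e>0$. Among the flows $0\le f\le\rho$ whose net outflow at each node equals its starting surplus, choose an integer one that minimizes $\sum_e\ell_ef_e$. By duality there is a vector $\Delta$ with

$$f_e<\rho_e\Rightarrow\Delta_i-\Delta_j\le\ell_e,\qquad f_e>0\Rightarrow\Delta_i-\Delta_j\ge\ell_e .$$

In particular, $f_e$ and $f_{\bar e}$ are not both positive. For $f_e>0$ put $\tau_e=\Delta_i-\ell_e$, so that $\Delta_j\le\tau_e<\Delta_i$. We will push the amounts $f_e$ in order of nonincreasing $\tau_e$. Define

$$P_k(\tau)=p_k^0+\max\{0,\Delta_k-\tau\},$$

which is nondecreasing as $\tau$ decreases. We maintain $p\le P(\tau)$, where $\tau=\tau_e$ and $e=(i,j)$ is the next arc to be pushed.

A node with $\Delta_k>\tau$ has already received all of its inflow under $f$. Its surplus therefore equals its remaining outflow and is nonnegative. In particular $g_i\ge f_e$.

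We claim that the current flow satisfies $\epsilon$-CS with $P(\tau)$. For a residual arc $e'=(h,k)$, put $\sigma=\max\{0,\Delta_h-\tau\}-\max\{0,\Delta_k-\tau\}$. We must show that $\sigma\le\ell_{e'}$. If the reverse of $e'$ has been pushed, then

$$-\sigma=\min\{\Delta_k-\tau,\ \Delta_k-\Delta_h\}\ge 2\epsilon-\ell_{e'}.$$

Otherwise $\rho_{e'}>0$, so $\ell_{e'}>0$. Then either $f_{e'}<\rho_{e'}$ and $\Delta_h-\Delta_k\le\ell_{e'}$, or $e'$ is still to be pushed and $\Delta_h-\tau\le\ell_{e'}$. Each inequality gives $\sigma\le\ell_{e'}$.

Let $\lambda=P(\tau)-p\ge0$. Then $\lambda_k=0$ whenever $\Delta_k\le\tau$. In particular $\lambda_j=0$ and $a_e+\epsilon-p_i+p_j=\lambda_i$. While $\lambda_i>0$, let $I$ be the set of nodes reachable from $i$ along push list arcs. By the claim, $\lambda$ does not decrease along such an arc. So all nodes of $I$ have $\lambda_k\ge\lambda_i>0$ and nonnegative surplus, and $j\notin I$. Perform a price rise of $I$. Its increment is at most $\lambda_i$, because $e$ is residual and leaves $I$. Hence $\lambda$ stays nonnegative, while the reachable set grows. After at most $N-1$ rises we have $\lambda_i=0$, and we push $f_e$ on $e$. After the last push the flow is feasible. **Q.E.D.**

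### Every Increase of the Set Size Can Help

Consider the path $1\to2\to\cdots\to r+1\to t$ with flow ranges $[0,3]$. The last arc has cost $C>0$ and the others have cost $0$. Let $s_1=2$ and $s_{r+1}=s_t=-1$, with all other supplies zero, and start from $x^0=0$, $p^0=0$. The only feasible flow is strictly within its bounds, so $\pi$ equals $0$ at $t$ and $C$ elsewhere.

By Eq. (4), $D_I(0)$ is a sum of terms, one for each maximal subpath of $I\setminus\{t\}$ and a term $-1$ if $t\in I$. A subpath that omits $r+1$ contributes at most $2-3$. A subpath that contains $r+1$ but not $1$ contributes $-1$. Hence $0$ is a corner for $\mathcal F_r$, and every run for $\mathcal F_r$ needs at least $C/\epsilon-(r+1)$ price changes. For $\mathcal F_{r+1}$, Prop. 7 gives a run with at most $(r+1)^2$ price rises.

## 5. COMPLEXITY OF COMPUTING THE HEIGHT

A *min-system* is a finite set of inequalities

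$$u_h\ge\min\{u_i,u_j\}+k \tag{9}$$

in integer variables, with integer constants written in binary. After a change of sign, this is the max-atom problem. We use the known fact that deciding its solvability is polynomially equivalent to solving mean payoff games ([MSS04]; see also [GrP12]).

**Proposition 8:** For fixed $r$, the height for $\mathcal F_r$ can be computed in polynomial time with an oracle for the solvability of min-systems.

**Proof:** We express the definition of a corner by a min-system. A *shape* is a pair $(I,o)$, where $I\in\mathcal F_r$ and $o\in\mathbb Z^I$ vanishes at the first node of $I$, such that $I$ is connected by arcs $e=(i,j)$ with $o_i-o_j=a_e$. A shape is determined by a tree on at most $r$ nodes, so there are polynomially many.

Given a shape, an integer vector $z$, and an integer $\tau$, let $y^\tau$ equal $o+\tau$ on $I$ and $z$ elsewhere. Let $Q(\tau)$ be the condition

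$$z_i\ge o_i+\tau\ \ \forall\,i\in I,\qquad\quad D_J(y^\tau+1_{I\setminus J})\ge0\ \ \text{for all nonempty }J\subseteq I .$$

We claim that $z$ is a corner if and only if, for all shapes and all $\tau$,

$$Q(\tau)\quad\Longrightarrow\quad z_i\ge o_i+\tau+1\ \ \forall\,i\in I. \tag{10}$$

If (10) fails, take $J=\{i\in I\mid z_i=o_i+\tau\}$. Then (5) gives $D_J(z)\ge0$, so $z$ is not a corner. Conversely, let $I\in\mathcal F_r$ be minimal with $D_I(z)\ge0$. By Eq. (4), $I$ is connected by balanced arcs, so $z=y^\tau$ for some shape and some $\tau$. Minimality gives

$$D_J(z+1_{I\setminus J})=D_I(z)-D_{I\setminus J}(z)\ge0 .$$

Thus $Q(\tau)$ holds and (10) fails.

In $D_J(y^\tau+1_{I\setminus J})$, the arcs within $I$ contribute constants. An arc $e=(i,j)$ with $i\in J$ and $j\notin I$ contributes $-c_e$, plus $c_e-b_e$ if $z_j+a_e-o_i-1\ge\tau$. So $Q(\tau)$ is a conjunction of threshold functions, with nonnegative weights, of tests of the form $z_j+\kappa\ge\tau$.

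Such a function has a polynomial size circuit of AND and OR gates [BeW06], and one can be built in polynomial time as follows (cf. [EeS06]). Add an input that is always true, so that the threshold becomes a power of two exceeding all weights. Then add the weights column by column in binary. Each column total, including its carry, is kept in unary by a sorting network, and the next carry consists of every second output.

Eliminate constant inputs from the circuit for $Q$, discarding the shape if the circuit becomes false. Replace AND by min, OR by max, and each test by the number $z_j+\kappa$. The resulting function $F$ has $F(z)\ge\tau$ exactly when $Q(\tau)$ holds. Hence (10), for all $\tau$, is equivalent to $z_i\ge F(z)+o_i+1$ for all $i\in I$. Introduce a variable for each input and each gate, required to be at least the input value, or at least the min or max of the gate's input variables. This gives a min-system whose solutions, restricted to $z$, are exactly the corners.

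For an integer $w\ge1$, add a variable $z_0$ and the conditions

$$z_i\ge z_0+p_i^0\ \ \forall\,i,\qquad\quad z_0\ge\min_i\{z_i-\pi_i+w\},$$

which are put in the form (9) in the same way. By translation we may take $z_0=0$, so the system is solvable exactly when $W\ge w$. Binary search on $w$ finds $W$. **Q.E.D.**

**Proposition 9:** For each fixed $r\ge1$, solvability of min-systems reduces in polynomial time to estimating $1+W$ for $\mathcal F_r$ within a factor $2^N$. This holds even with zero starting prices and all flow ranges $[0,1]$, parallel arcs being allowed.

**Proof:** Let the system have $n\ge2$ variables, and let $L=n\max\{1,\max|k|\}$. If it is solvable, it has a solution whose coordinates differ by at most $L$. To see this, fix the minimizing term in each inequality and solve the resulting difference constraints by shortest paths. We may therefore add the inequalities

$$u_h\ge\min\{u_i,u_i\}-L\qquad\text{for all }h,i. \tag{11}$$

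Now all constants are at most $L$ in absolute value, and each $u_h$ is the left side of $d_h\ge2$ inequalities.

Create a node $v_h$ with supply $d_h-1$ for each variable. For each inequality (9), create a chain $w_1,\ldots,w_r$ of nodes with zero supply, and the following arcs:

- a single arc $(v_h,w_1)$ of cost $0$;
- a pair of parallel arcs $(w_l,w_{l+1})$ of cost $0$, for each $l<r$;
- a pair of parallel arcs $(w_r,v_i)$ and a pair $(w_r,v_j)$, all of cost $k$.

Call these nodes *inner*. Add a node $t$ whose demand is the total supply. For every inner node $v$, add $s_v+1$ arcs $(v,t)$ and one arc $(t,v)$, all of cost $M=16^NL$. The arcs at $t$ ensure Assumption 1. Start with zero prices, with flow $1$ on the arcs of negative cost and flow $0$ on the others. In terms of original arcs $e=(v,v')$, Eq. (2) reads

$$D_I(z)=s(I)-\#\{e\text{ leaving }I: z_v-z_{v'}\ge a_e\}+\#\{e\text{ entering }I: z_v-z_{v'}>a_e\}. \tag{12}$$

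*Suppose that the system is solvable.* Take a solution with $L\le u_h\le2L$. Let $z$ equal $u_h$ at $v_h$, $\min\{u_i,u_j\}+k$ along each chain, and $0$ at $t$. Then $0\le z\le2L$, so the arcs at $t$ contribute nothing to (12).

Let $I\in\mathcal F_r$ with $t\notin I$. Let $\alpha$ be the number of nodes $v_h$ in $I$, let $\beta$ be the number of nodes $w_1$ in $I$, and let $\gamma$ be the number of balanced pairs leaving $I$. Every single arc has price difference at least its cost, so the supplies and the single arcs together contribute at most $-\alpha+\beta$. No pair has price difference greater than its cost, so the pairs contribute $-2\gamma$.

From each $w_1$, balanced pairs form a path through $r+1$ nodes that ends at a variable node. Hence $\gamma\ge\beta$, and also $\gamma\ge1$ if $\alpha=0$. It follows that $D_I(z)\le-\alpha-\gamma<0$. Adding $t$ to a set adds $s_t<0$, so $z$ is a corner. Every feasible flow uses some arc $(v,t)$, and therefore some $\pi_v\ge\pi_t+M\ge M$. We conclude that

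$$W\ge M-2L .$$

*Suppose that the system is unsolvable.* Let $z\ge0$ be a corner, and let $u_h=z_{v_h}$. Apply (12) to a single inner node whose price is below $M$. If it is a chain node, one of its outgoing pairs must have price difference at least its cost. If it is a variable node, the same must hold for all of its single arcs. Working backwards along the chain of an inequality (9), we find that its prices and $u_h$ are all at least

$$\min\big\{M,\ \min\{u_i,u_j\}+k\big\}.$$

If all $u_h$ were below $M$, then $u$ would solve the system. So some $u_i\ge M$. The inequalities (11) then give $u_h\ge M-L$ for all $h$, and hence $z\ge M-2L$ on all inner nodes.

We next show that every optimal price vector $p$ has $|p_v-p_t-M|\le NL$ on inner nodes. Otherwise Lemma 1(a), applied to $p$ or $-p$ on the inner nodes with $\eta=L$, gives a nonempty set $J$ of inner nodes of one of two kinds.

- The prices of $J$ exceed $p_t+M$, and exceed the other inner prices by more than $L$. By CS, an optimal flow sends nothing into $J$ and sends $s(J)+|J|$ units from $J$ to $t$. This is impossible.
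- The prices of $J$ are below $p_t+M$, and more than $L$ below the other inner prices. Then nothing leaves $J$, and all arcs entering $J$ from inner nodes are saturated. This is also impossible, because $J$ either contains a variable node or is entered by such an arc.

Since $M>NL$, node $t$ has the lowest optimal price. Thus $\pi_t=0$ and $\pi\le M+NL$, so

$$W\le(N+2)L .$$

The two bounds on $1+W$ differ by a factor greater than $4^N$, so the estimate decides solvability. **Q.E.D.**

Propositions 8 and 9 establish the equivalence (d) of Section 1. A recent preprint gives a deterministic quasipolynomial algorithm for mean payoff games [Ope26], and strongly polynomial bounds are announced in [MPG26]. Through Prop. 8, these results yield quasipolynomial and polynomial algorithms, respectively, for the height when $r$ is fixed. None of the proofs above depends on them.
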